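# BOUNDED, SQUARE-ROOT OR LINEAR GROWTH OF THE CONTROLLER ORDER FOR SINGULAR SYSTEMS WITH EXTERNAL DELAY h, WHEN THE CONTROLLER DELAYS ARE MULTIPLES OF h

Claude

*Autonomous unpublished manuscript*

**Abstract**: This paper deals with solvable single-input single-output linear singular systems driven by both $u(t)$ and $u(t-h)$. The controllers are linear and time-invariant, and may contain any finite number of point delays $h,2h,3h,\dots$. As $h\to\infty$ through the delays at which there is no unstable zero-pole cancellation, the least order of a stabilizing controller is bounded, or grows like $\sqrt h$, or grows like $h$, up to constant factors. The regime is decided by comparing the delay-free and delayed numerators of the plant at its unstable poles. The lower bounds follow from an estimate for stable quasi-polynomials with commensurate delays. That estimate has the optimal order in the degree and is independent of the number and size of the delayed terms.

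## I. INTRODUCTION

Pole placement for singular plants driven by $u(t)$ and $u(t-h)$ was studied in [1]. The controller used there contains the delay $h$, and its order is fixed by those of the plant and of a filter. Two Diophantine equations assign the closed-loop terms in $1$ and $e^{-hs}$, and the remaining term in $e^{-2hs}$ is assumed to be small. It is natural to try to remove this assumption by adding the delays $2h,3h,\dots$ to the controller. This paper determines when such delays keep the order bounded as $h$ grows, and how fast the order must grow when they do not.

Finite-dimensional stabilizing compensators are known to exist [2], and distributed delays permit finite spectrum assignment [3]. Sequential predictors use delays which are fractions of $h$ and a number of stages proportional to $h$, [4]. Stable quasi-polynomials with a root of maximal multiplicity are constructed in [5] for one delay and in [6] for scalar equations with two delays. On the negative side, [7] gives necessary conditions for static multiple-delay feedback and [8] bounds the achievable delay margin. For a fixed system with one delay, stability for all large delays implies stability independent of the delay [9]. To my knowledge, neither a square-root regime nor order estimates which are sharp in $h$ and uniform in the number of controller delays have been published.

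The work proceeds in three steps. Firstly, it is proved that stability of a quasi-polynomial $\chi(s,e^{-s})$ of degree $N$ confines the zeros of $\chi(\cdot,z_0)$. Their real parts are at most $\pi N+o(N)$ if $z_0=0$, and at most $O(N^2)$ for fixed $z_0$ with $0<|z_0|<1$. This is a statement of Landau-Schottky type for algebroid functions, in the tradition of [10] and [11], and the difficulty lies in the dependence on $N$. Secondly, both orders of magnitude are shown to be attained by shifting the Padé quasi-polynomials which appear in [5]. Finally, each unstable pole of the plant is translated into one such zero, which gives the three regimes.

**I.1. Notation**: $\mathbf R$ and $\mathbf C$ are the real and complex numbers, $D:=d/dt$, $t^+:=\max(t,0)$ and $\log^+t:=(\log t)^+$. The measure of a set $\mathcal E\subset\mathbf R$ is $|\mathcal E|$. Degrees and leading coefficients of polynomials in $(s,z)$ refer to $s$, and zeros are listed with multiplicity. The letter $C$ denotes positive absolute constants, which may change at each occurrence.

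## II. THE SINGULAR PLANT AND THE CONTROL LAWS

Consider the real system

$$E\dot x(t)=Ax(t)+bu(t)+du(t-h),\qquad y(t)=c^Tx(t),\qquad x(t)\in\mathbf R^n,\tag{1}$$

where $E$ may be singular, of any index. As in [1], define

$$M(s):=\operatorname{Det}(sE-A),\quad \Delta_0(s):=c^T\operatorname{Adj}(sE-A)b,\quad \Delta_1(s):=c^T\operatorname{Adj}(sE-A)d,$$

and put $\Delta(s,z):=\Delta_0(s)+z\Delta_1(s)$. The zeros of $M$ are called poles. Let $\mathbf H$ be the set of $h>0$ such that $\Delta(\lambda,e^{-h\lambda})\ne0$ at every pole with $\operatorname{Re}\lambda\ge0$.

**Assumption 1**. The pair $(E,A)$ is solvable, that is, $M\not\equiv0$. □

**Assumption 2**. The set $\mathbf H$ is nonempty. □

By analyticity in $h$, the complement of $\mathbf H$ in $(0,\infty)$ is then discrete. With external signals omitted, the control laws are

$$\sum_{j=0}^qR_j(D)u(t-jh)=-\sum_{j=0}^qS_j(D)y(t-jh).\tag{2}$$

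The integer $q$ and the real polynomials $R_j,S_j$ are arbitrary and may depend on $h$. The feedback part of the law in [1] has $q=1$. Put $R:=\sum_jR_j(s)z^j$ and $S:=\sum_jS_j(s)z^j$. The *order* of (2) is $\max(\deg R,\deg S)$, so that integrators are counted and delay elements are not. The closed-loop characteristic function is $\chi(s,e^{-hs})$, where

$$\chi:=MR+\Delta S.\tag{3}$$

**Definition 1**. The law (2) is *stabilizing* if $R$ and $\chi$ have nonzero constant leading coefficients, $\deg S<\deg R$, and $\chi(s,e^{-hs})\neq0$ for $\operatorname{Re}s\ge0$. It is *weakly stabilizing* if $\chi(\cdot,0)\not\equiv0$ and $\chi(s,e^{-hs})\ne0$ for $\operatorname{Re}s>0$. The corresponding least orders are $k(h)$ and $k_w(h)$. □

Clearly $k_w(h)\le k(h)$. The first notion gives an exponentially stable characteristic equation of retarded type. The second also admits improper controllers, neutral loops and marginal stability. Upper bounds will be proved for $k$ and lower bounds for $k_w$, so that every intermediate notion is covered.

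## III. ZEROS ASSOCIATED WITH A STABLE QUASI-POLYNOMIAL

**A. Bounds which do not depend on the number of delays**

The delay is normalized to one in this section. The following result is proved in Appendices A and B.

**Theorem 1**. Let $\chi(s,z)$ be a monic polynomial of degree $N\ge1$ in $s$, with coefficients holomorphic in $|z|<1$. Assume that $F(s):=\chi(s,e^{-s})$ has no zeros in $\operatorname{Re}s>0$, and let $\chi(a,z_0)=0$. The following properties hold:

**(i)** If $z_0=0$, then $\operatorname{Re}a\le\pi N+C\log^2(N+1)$.

**(ii)** If $|z_0|=e^{-\xi}$ with $0<\xi<\infty$, then $\operatorname{Re}a\le CN+C\min(1,\xi)^{-C}N^2/\xi$. □

**B. Attainability of the bounds**

Call $\phi\in\mathbf C[s,z]$ *stable* if it is monic and $\phi(s,e^{-s})\ne0$ for $\operatorname{Re}s\ge0$. For $\operatorname{Re}a\ge0$ and $z_0\ne e^{-a}$, let $\nu(a,z_0)$ be the least degree of a stable $\phi$ with $\phi(a,z_0)=0$. Real coefficients are required when $a$ and $z_0$ are both real. The next result is proved in Appendix C.

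**Theorem 2**. The following properties hold, the limits being taken as $\operatorname{Re}a\to\infty$, uniformly in $\operatorname{Im}a$:

**(i)** If $\operatorname{Re}a=0$ or $|z_0|\ge1$, then $\nu(a,z_0)\le2$.

**(ii)** For fixed $z_0$ with $|z_0|=e^{-\xi}\in(0,1)$, $\nu(a,z_0)\le(1+o(1))\sqrt{\xi\operatorname{Re}a/2}$.

**(iii)** $\nu(a,0)\le(1+o(1))\operatorname{Re}a/\gamma$, where $\gamma=1.3254\ldots$ is the constant in (C.2). □

## IV. THE LEAST ORDER OF A STABILIZING CONTROLLER

**A. Main result**

For each pole with $\operatorname{Re}\lambda>0$, define

$$\rho_\lambda:=|\Delta_0(\lambda)|/|\Delta_1(\lambda)|\in[0,\infty],\qquad \xi_\lambda:=\log(1/\rho_\lambda).$$

Assumption 2 excludes the quotient $0/0$. Let $\rho:=\min\rho_\lambda$, with $\rho:=\infty$ if there is no such pole. The following result is proved in Appendix C.

**Theorem 3**. Let Assumptions 1-2 hold, and take limits as $h\to\infty$ in $\mathbf H$.

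**(i)** If $\rho\ge1$, then $k(h)\le3n$ for every $h\in\mathbf H$.

**(ii)** If $0<\rho<1$, then, with $\lambda$ ranging over the unstable poles for which $\rho_\lambda<1$,

$$\frac1C\max_\lambda\ \min(1,\xi_\lambda)^C\sqrt{\xi_\lambda\operatorname{Re}\lambda}\ \le\ \liminf\frac{k_w(h)}{\sqrt h}\ \le\ \limsup\frac{k(h)}{\sqrt h}\ \le\ \sum_\lambda\sqrt{\frac{\xi_\lambda\operatorname{Re}\lambda}2}.$$

**(iii)** If $\rho=0$, then, with $\lambda$ ranging over the unstable poles for which $\rho_\lambda=0$,

$$\frac1\pi\max_\lambda\operatorname{Re}\lambda\ \le\ \liminf\frac{k_w(h)}h\ \le\ \limsup\frac{k(h)}h\ \le\ \frac1\gamma\sum_\lambda\operatorname{Re}\lambda.\qquad\square$$

**Remark 1**. The case $\rho>1$ is in the spirit of pointwise stabilization [12]. If $\rho<1$, no choice of the assigned polynomials in [1], with filters of fixed degree, stabilizes the plant for large $h$, and adding the delays $2h,3h,\dots$ does not help. The same applies to the time-invariant laws obtained by freezing the estimates in the adaptive version. □

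**B. A consequence and an example**

Controllers of order $o(\sqrt h)$ can succeed only by making the loop almost stable independent of the delay. The precise statement, also proved in Appendix C, is as follows.

**Corollary 1**. Suppose that weakly stabilizing laws of order $o(\sqrt h)$ are given along a sequence $h\to\infty$, and let $0<\varepsilon<1$. For all large $h$ in the sequence, $\chi(s,z)\ne0$ whenever $\operatorname{Re}s\ge\varepsilon$ and $|z|\le1-\varepsilon$. □

**Example 1**. Consider the impulse-free plant

$$\dot x_1=x_1+\beta u(t)+u(t-h),\qquad0=x_2+u(t-h),\qquad y=x_1+x_2.$$

Here $M=1-s$, $\Delta_0=-\beta$, $\Delta_1=s-2$ and $\rho=|\beta|$. The least order grows like $h$ if $\beta=0$ and like $\sqrt h$ if $0<|\beta|<1$. It is at most $6$ if $|\beta|\ge1$.

The controller delays do matter. Suppose that $\beta\neq0$ and that laws with $q=0$ are weakly stabilizing with order $o(\sqrt h)$ along a sequence. Write $\chi=P_0(s)+zP_1(s)$. By Corollary 1, $T:=P_1/P_0$ is holomorphic and bounded by $1/(1-\varepsilon)$ in $\operatorname{Re}s>\varepsilon$. By (3), $T(2)=0$ and $T(1)=1/\beta$. The Schwarz lemma gives $|\beta|\ge(1-\varepsilon)(3-2\varepsilon)$, hence $|\beta|\ge3$. Thus, for $1\le|\beta|<3$, delay-free controllers need order at least a constant times $\sqrt h$, while order $6$ suffices in (2). □

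**Remark 2**. The exact constants in Theorem 3 (ii)-(iii) are not determined, and neither is the least $q$. No claim is made for time-varying controllers or for delays which are not multiples of $h$. □

## Appendix A. The Basic Estimate

In Appendices A and B, $\chi$ and $F$ are as in Theorem 1, and $s=x+iy$ with $x>0$. Let $\lambda_1(z),\dots,\lambda_N(z)$ be the zeros of $\chi(\cdot,z)$. Only symmetric functions of them are used. Put

$$P:=\chi(\cdot,0),\quad a_j:=\lambda_j(0),\quad\alpha_j:=\operatorname{Re}a_j,\quad\sigma:=\sum_j\alpha_j^+,\quad w_j(s):=s-\lambda_j(e^{-s}).$$

Then $F=\prod w_j$, so no $w_j$ vanishes. Adding $2\pi i$ to $s$ adds $2\pi i$ to each $w_j$. Hence, for Borel functions $\phi\ge0$,

$$\int_{\mathbf R}\sum_j\phi(w_j)\,dy=\int_0^{2\pi}\sum_j\sum_{m\in\mathbf Z}\phi(w_j+2\pi im)\,dy.\tag{A.1}$$

Define

$$v(s):=\sum_j\log^+\frac1{|w_j(s)|},\qquad V(x):=\int_{\mathbf R}v(x+iy)\,dy.$$

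The function $v$ is continuous. It is subharmonic because it equals $\frac1{2\pi}\int_0^{2\pi}\log|\chi(s-e^{it},e^{-s})|\,dt-\log|F(s)|$. Applying (A.1) to the indicator of the unit disc gives

$$|\{y:v(x+iy)>0\}|\le2\pi N.\tag{A.2}$$

Let $\mu_x$ be the average over $|z|=e^{-x}$ of the counting measure of the $\lambda_j(z)$, and let $\mu_\infty$ count the $a_j$. Define

$$J_x(s):=\int\log|s-\lambda|\,d(\mu_x-\mu_\infty)(\lambda),\qquad I(x):=\int_{\mathbf R}J_x(x+iy)\,dy.$$

If $P(s)\neq0$, Jensen's formula shows that $J_x(s)$ is the sum of $\log(e^{-x}/|z|)$ over the zeros of $\chi(s,\cdot)$ in $|z|<e^{-x}$. Thus $J_x\ge0$, and $J_x(s)=0$ for large $|s|$.

Finally, put $\psi:=\log|P/F|$ and $f:=P'/P-F'/F$. As $x\to\infty$, $F/P=1+O(e^{-x})$ uniformly in $y$. Therefore $f$, $\psi$ and their derivatives are $O(e^{-x})$. These constants depend on $\chi$ and will be used only qualitatively.

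**Lemma A.1**. $V$ is bounded on each $[x_0,\infty)$ with $x_0>0$, and

$$\Big|V(x)-I(x)-2\pi\sum_j(\alpha_j-x)^+\Big|\le CN.$$

**Proof**. The function $\prod_j(1-ze^{\lambda_j(z)})$ is holomorphic in the unit disc and equals $1$ at the origin. It has no zeros, since $ze^{\lambda_j}=1$ would make $\lambda_j$ a zero of $F$ with positive real part. So $\sum_j\log|1-e^{-w_j}|$ has mean zero over $0\le y\le2\pi$. The function

$$\log|1-e^{-w}|-(-\operatorname{Re}w)^++\sum_m\log^+\frac1{|w+2\pi im|}$$

is bounded. By (A.1), $|V(x)-2\pi\int(\operatorname{Re}\lambda-x)^+d\mu_x|\le CN$. This gives the first assertion, since the $\lambda_j(z)$ are bounded for $|z|\le e^{-x_0}$.

As $T\to\infty$, locally uniformly in $\lambda$,

$$\int_{-T}^T\log|x+iy-\lambda|\,dy=2T\log T-2T+\pi|\operatorname{Re}\lambda-x|+o(1).$$

The measures $\mu_x$ and $\mu_\infty$ have the same mass, and the same first moment because $\sum\lambda_j(z)$ is holomorphic. Hence $I(x)=2\pi\int(\operatorname{Re}\lambda-x)^+d(\mu_x-\mu_\infty)$, which gives the second assertion. □

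Fix $p:=3/4$. Three standard facts are needed.

**(F1)** If $\phi\ge0$ is continuous and subharmonic near a closed disc of centre $s$ and radius $r$, then $\phi(s)^p\le Cr^{-2}\iint_{\rm disc}\phi^p$ (cf. [13]). To see this, maximize $(r-|\zeta-s|)^2\phi(\zeta)^p$. At a maximum point $\zeta$, apply the sub-mean inequality on the disc of radius $(r-|\zeta-s|)/2$, where $\phi\le(4^{1/p}\phi(\zeta))^{1-p}\phi^p$.

**(F2)** If $G$ belongs to the Hardy space $H^p$ of the half-plane $x>x_1$, then $G^*(y):=\sup_{x>x_1}|G(x+iy)|$ satisfies $\int(G^*)^p\,dy\le C\|G\|_{H^p}^p$, [14, Chapter II].

**(F3)** If $\phi\ge0$ has BMO norm $\|\phi\|_*$ and $\mathcal S:=\{\phi>0\}$ has finite measure, then $\int\phi\le8\|\phi\|_*|\mathcal S|$. Indeed, the maximal dyadic intervals in which $\mathcal S$ has density greater than $1/2$ cover $\mathcal S$ almost everywhere and have total length at most $2|\mathcal S|$. On the parent of each, $\phi$ vanishes on at least half of the interval, so its mean is at most $2\|\phi\|_*$.

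**Lemma A.2**. $V(x)\le C\min(1,x)^{-C}(N^2+\sigma)$ for all $x>0$.

**Proof**. Put $W:=N^2+\sigma$ and $Y(x):=W+\sup_{t\ge x}V(t)$. The plan is to use the small support (A.2) to bound $Y$ by the $p$-th power of its value slightly further left.

Fix $x_0>0$ and $0<\eta\le1$, and put $x_1:=x_0+\eta$ and $Z:=N^{1-p}Y(x_0)^p\ge N$. The sign $\lesssim$ denotes inequality up to a factor $C\eta^{-C}$.

*Step 1: second differences.* By (A.2) and Hölder's inequality,

$$\int v(x+iy)^p\,dy\le CZ\qquad(x\ge x_0).\tag{A.3}$$

Write $\delta\phi(s):=\phi(s+2\pi i)-2\phi(s)+\phi(s-2\pi i)$. Then $\delta\log|F|=\sum_j\log|1+4\pi^2/w_j^2|$, so

$$\big|\delta\log|F|(s)\big|\le2\sum_{|m|\le1}v(s+2\pi im)+C\sum_j(1+|w_j|)^{-2}.$$

Since $t^p$ is subadditive and $2p>1$, (A.1) and (A.3) give $\int|\delta\log|F||^p\,dy\le CZ$ for $x\ge x_0$.

The function $\delta\log|F|$ is harmonic, and its gradient has modulus $|\delta(F'/F)|$. The interior gradient estimate and (F1) therefore give $\int|\delta(F'/F)|^p\,dy\lesssim Z$ for $x\ge x_1$. Also,

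$$\delta(P'/P)=\sum_j\frac{-8\pi^2}{(s-a_j)((s-a_j)^2+4\pi^2)}.$$

Because $1/3<p<1$, the $p$-th power of the modulus of each term has integral at most $C$ on every vertical line. Hence $g:=\delta f$ satisfies

$$\int|g(x+iy)|^p\,dy\lesssim Z\qquad(x\ge x_1).\tag{A.4}$$

*Step 2: exponential decay on most horizontal rays.* The poles of $g$ are simple and lie among the $3N$ points $a_j$, $a_j\pm2\pi i$. Let $B$ be the Blaschke product of the half-plane $x>x_1$ formed with those of these points which it contains. Put $G:=e^{s-x_1}Bg$.

By (A.4), $Bg\in H^p$, so it is bounded on each half-plane $x\ge x'>x_1$. As $g=O(e^{-x})$, $G$ is bounded there too. Thus $|G|^p$ is majorized by the Poisson integral of its values on $x=x'$. Integrating in $y$ and letting $x'\downarrow x_1$ gives $\|G\|_{H^p}^p\lesssim Z$. By (F2), $\int(G^*)^p\,dy\lesssim Z$.

A factor of $B$ with zero $x_1+\alpha+i\omega$ contributes at most $\alpha^{-1}\mathfrak m((y-\omega)/\alpha)$ to $\sup_{t>0}t^{-1}\log(1/|B(x_1+t+iy)|)$, where

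$$\mathfrak m(\tau):=\sup_{t>0}\frac1{2t}\log\Big(1+\frac{4t}{(t-1)^2+\tau^2}\Big)\le\min\Big(\frac2{\tau^2},\ 8+\log\Big(1+\frac2{\tau^2}\Big)\Big).$$

The second bound follows by treating $t\le1/2$ and $t\ge1/2$ separately. So $\mathfrak m$ is integrable. By Chebyshev's inequality, there is a set $\mathcal E$ with $|\mathcal E|\le CN$ outside which that supremum is at most $1/2$. Consequently,

$$|g(x+iy)|\le e^{-(x-x_1)/2}G^*(y)\qquad(x>x_1,\ y\notin\mathcal E).\tag{A.5}$$

Add to $\mathcal E$ the intervals $|y-\operatorname{Im}a_j|\le2\pi$. Still $|\mathcal E|\le CN$.

*Step 3: integration from infinity.* Define the average

$$\tilde\phi(s):=(2\pi)^{-2}\int_{-2\pi}^{2\pi}(2\pi-|t|)\,\phi(s+it)\,dt,$$

for which $\partial_y^2\tilde\phi=(2\pi)^{-2}\delta\phi$. If $y\notin\mathcal E$, then $\tilde\psi$ is harmonic near the ray $\{x+iy:x>0\}$. On that ray, therefore, $\partial_x^3\tilde\psi=-(2\pi)^{-2}\operatorname{Re}g$. Three integrations from $x=+\infty$ and (A.5) give

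$$|\tilde\psi(x_1+iy)|\le CG^*(y)\qquad(y\notin\mathcal E).\tag{A.6}$$

Also, $\tilde v(s)\le\max_{|t|\le2\pi}v(s+it)$, so (F1) and (A.3) give

$$\int\tilde v(x_1+iy)^p\,dy\lesssim Z.\tag{A.7}$$

*Step 4: comparison with $J(y):=J_{x_1}(x_1+iy)$.* For $w\in\mathbf C$ and $0\le t\le2\pi$,

$$\log|w|\le\Big(1-\frac t{2\pi}\Big)\log^+|w+it|+\frac t{2\pi}\log^+|w+it-2\pi i|+\frac C{(1+|w|)^2}.$$

This is the error bound for linear interpolation if $|w|\ge10$, and it is trivial otherwise. Take $s=x_1+iy$ and $w=s-\lambda_j(e^{-s-it})$, sum over $j$ and average over $t$. Since $\sum_j\log^+|w_j|=\log|F|+v$, the result is

$$\int\log|s-\lambda|\,d\mu_{x_1}\le\widetilde{\log|F|}(s)+\tilde v(s)+C\int(1+|s-\lambda|)^{-2}d\mu_{x_1}.$$

For $y\notin\mathcal E$, the inequality $\log|1+\epsilon|\le\operatorname{Re}\epsilon+|\epsilon|^2/2$ with $\epsilon=it/(s-a_j)$ gives

$$\widetilde{\log|P|}(s)\le\log|P(s)|+C\sum_j(1+|s-a_j|)^{-2}.$$

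Hence $J\le|\tilde\psi|+\tilde v+\varrho$ outside $\mathcal E$, where $\varrho\ge0$ and $\int\varrho\,dy\le CN$. Using $\min(t,N)\le N^{1-p}t^p$, (A.6) and (A.7),

$$\int\min(J,N)\,dy\lesssim N|\mathcal E|+N+N^{1-p}Z\lesssim N^{2-2p}Y(x_0)^p.\tag{A.8}$$

*Step 5: removal of the truncation.* The functions $y\mapsto\log|x_1+iy-\lambda|$ have uniformly bounded BMO norms, being within $\log\sqrt2$ of truncated translates of $\log|y|$. Thus $J$ and $(J-N)^+$ have BMO norms at most $CN$. By (F3),

$$\int(J-N)^+dy\le CN\,|\{J>N\}|\le C\int\min(J,N)\,dy.$$

Together with (A.8), this gives $I(x_1)\lesssim N^{2-2p}Y(x_0)^p$.

*Step 6: iteration.* The same argument applies with $x_0$ replaced by any larger number, and $Y$ is nonincreasing. By Lemma A.1,

$$Y(x_0+\eta)/W\le C\eta^{-C}\,(Y(x_0)/W)^p.$$

For $0<x\le1$, put $t_m:=x(1+2^{-m})/2$ and $l_m:=\log(Y(t_m)/W)$. Then

$$l_m\le C(m+1+\log(1/x))+p\,l_{m+1}.$$

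The sequence $l_m$ is bounded because $Y(x/2)<\infty$. Iterating gives $l_0\le C(1+\log(1/x))$, which proves the lemma. □

## Appendix B. Proof of Theorem 1

**(i)** Let $\alpha:=\max\alpha_j$. It may be assumed that $\alpha\ge\max(N,5)$. Then $\sigma\le\alpha^2$, and Lemma A.2 gives $V\le C\alpha^2$ on $[1,\infty)$.

*Step 1: a bound for $F'/F$.* As $s\to\infty$ in $x\ge1$, $F(s)/s^N=1+O(1/|s|)$. Choose the branch of $\log F$ with $\log F-N\log s\to0$ there. Put $L(s):=\log F(s+2\pi i)-\log F(s)$, which is $O(1/|s|)$. Then

$$|\operatorname{Re}L(s)|\le v(s)+v(s+2\pi i)+C\sum_j(1+|w_j|)^{-1}.$$

On the line $x=2$, the sub-mean inequality gives $v\le C\alpha^2$, so $\int v^2dy\le C\alpha^4$. By the Cauchy-Schwarz inequality and (A.1), the square of the last sum has integral at most $CN^2$. Cauchy's theorem gives $\int L(2+iy)^2dy=0$, so $\operatorname{Re}L$ and $\operatorname{Im}L$ have the same $L^2$ norm on that line. Thus the norm of $L$ in $H^2(x>2)$ is at most $C\alpha^2$. The sub-mean inequality on disjoint unit discs yields

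$$\sum_mH_m^2\le C\alpha^4,\qquad H_m:=\operatorname{Im}L(s+2\pi im),\quad x\ge3.$$

Modulo $2\pi$, $H_m$ is the sum over $j$ of the signed angles subtended at the origin by the segments $[w_j+2\pi im,\ w_j+2\pi i(m+1)]$. For each $j$, the moduli of these angles add up to $\pi$. Hence $\sum_m\operatorname{dist}(H_m,2\pi\mathbf Z)\le\pi N$. Every real $H$ satisfies $|H|\le\operatorname{dist}(H,2\pi\mathbf Z)+H^2$, so $\sum_m|H_m|\le C\alpha^4$.

Since $\arg F(s)=N\pi/2-\sum_{m\ge0}H_m$, it follows that $|\arg F|\le C\alpha^4$ for $x\ge3$. Therefore $|F'/F|\le C\alpha^4$ for $x\ge4$.

*Step 2: an upper bound for $f$.* Let

$$B_0(s):=\prod_{\alpha_j>0}\frac{s-a_j}{s+\bar a_j}.$$

Then $B_0f$ is holomorphic in $x>0$, and $|B_0P'/P|\le N/x$. The function $e^sB_0f$ is bounded in $x\ge4$, so it is bounded by its supremum on $x=4$. This gives

$$|f(t+iy)|\le C\alpha^4e^{-t}\prod_{\alpha_j>0}\Big|\frac{t+\alpha_j}{t-\alpha_j}\Big|\qquad(t\ge4).\tag{B.1}$$

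*Step 3: a lower bound for $f$.* Let $4<t<\alpha$, with $t$ distinct from every $\alpha_j$, and let $\alpha+i\omega$ be a zero of $P$. Put

$$c_1:=t-\alpha+i\omega,\qquad c_2:=t-4N\alpha+i\omega,\qquad\Gamma(s):=\frac1{s-c_1}-\frac1{s-c_2}.$$

On $x=t$, $|\Gamma|\le4N\alpha/|s-c_1|^2$, so $\int|\Gamma|\,dy\le4\pi N$. The residue theorem for $f\Gamma$ in $x>t$ gives

$$\Big|\sum_{\alpha_j>t}\Gamma(a_j)\Big|\le2N\sup_y|f(t+iy)|.$$

In this sum every $1/(a_j-c_1)$ has positive real part, and one of them is at least $1/(2\alpha)$. The terms $1/(a_j-c_2)$ have total modulus at most $1/(4\alpha)$. Therefore $\sup_y|f(t+iy)|\ge1/(8N\alpha)$. Comparison with (B.1) shows that, for some $t_0$ with $4\le t_0\le C\log\alpha$,

$$\sum_{\alpha_j>0}\log\Big|\frac{t+\alpha_j}{t-\alpha_j}\Big|\ge(t-t_0)^+\qquad(0<t<\alpha).\tag{B.2}$$

*Step 4: integration.* The following is a weighted form of an argument of Newman [15]. Integrate (B.2) against $\alpha\,dt/(t\sqrt{\alpha^2-t^2})$. The substitution $t=2\alpha r/(1+r^2)$, $0<r<1$, turns this measure into $dr/r$. If $\alpha_j$ corresponds to $r_j\in(0,1]$, then

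$$\frac{t+\alpha_j}{t-\alpha_j}=\frac{(r+r_j)(1+rr_j)}{(r-r_j)(1-rr_j)}.$$

Each term on the left of (B.2) thus has integral $\int_0^\infty\log\big|\frac{r+r_j}{r-r_j}\big|\frac{dr}r=\pi^2/2$. On the right, substitute $t=\alpha\sin\theta$. This gives

$$\frac{\pi^2}2N\ge\int_0^{\pi/2}\Big(\alpha-\frac{t_0}{\sin\theta}\Big)^+d\theta\ge\frac\pi2\alpha-C\log^2\alpha.$$

Hence $\alpha\le CN$, and then $\alpha\le\pi N+C\log^2(N+1)$.

**(ii)** By (i), $\max\alpha_j\le CN$ and $\sigma\le CN^2$. Take $x:=\min(1,\xi/2)$. Lemmas A.1 and A.2 give $I(x)\le Cx^{-C}N^2$. It may be assumed that $\operatorname{Re}a\ge2\max(1,\max\alpha_j)$, since otherwise $\operatorname{Re}a\le CN$. Then $P(a)\neq0$, and Jensen's formula gives $J_x(a)\ge\xi-x\ge\xi/2$.

The polynomial $P/B_0$ has no zeros in the open right half-plane, so $J_x+\log|B_0|$ is subharmonic there. It tends to zero at infinity and is at most $J_x$. Poisson majorization in $\operatorname{Re}s>x$ gives

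$$\frac\xi2\le J_x(a)\le\frac{I(x)}{\pi(\operatorname{Re}a-x)}+\sum_{\alpha_j>0}\log\frac{\operatorname{Re}a+\alpha_j}{\operatorname{Re}a-\alpha_j}\le\frac{I(x)+4\sigma}{\operatorname{Re}a}\le\frac{Cx^{-C}N^2}{\operatorname{Re}a}.\qquad\square$$

## Appendix C. Proofs of Theorems 2 and 3 and Corollary 1

**Proof of Theorem 2**. If $|z_0|\le1$, it suffices to find a monic $\phi$ with the required properties whose coefficients are holomorphic in the unit disc and continuous on its closure. Indeed, $|\phi(s,e^{-s})|/(1+|s|)^{\deg\phi}$ is then bounded away from zero on $\operatorname{Re}s\ge0$. Replace the coefficients by Fejér means of high order, and subtract the resulting small value at $(a,z_0)$. This preserves stability, and preserves real coefficients when $a$ and $z_0$ are real.

**(i)** If $\operatorname{Re}a=0$, take $\phi=s-a+\varepsilon(z-z_0)/(e^{-a}-z_0)$ with small $\varepsilon>0$. A zero of $\phi(s,e^{-s})$ with $\operatorname{Re}s\ge0$ would satisfy $s-a=O(\varepsilon)$. Then $s-a=-\varepsilon+O(\varepsilon^2)$, which is impossible.

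If $|z_0|>1$, take $\phi=s+1-(a+1)(z/z_0)^m$, with $|z_0|^m>|a+1|$.

Finally, let $|z_0|=1$ and $\operatorname{Re}a>0$. Choose $s_0$ with $\operatorname{Re}s_0<0$ such that the segment $[s_0,a]$ contains no solution of $e^{-s}=z_0$. Take

$$\phi=s-s_0-(a-s_0)\theta_\varepsilon(z),\qquad\theta_\varepsilon(z):=1-\Big(\frac{1-z/z_0}2\Big)^\varepsilon.$$

Then $\phi(a,z_0)=0$. On the closed disc, $\theta_\varepsilon$ stays within $\pi\varepsilon/2$ of $[0,1]$. As $\varepsilon\to0$, it tends to zero locally uniformly away from $z_0$.

Suppose that $\phi(s,e^{-s})$ had zeros in $\operatorname{Re}s\ge0$ for arbitrarily small $\varepsilon$. They would have a limit point $s_*\in[s_0,a]$ with $\operatorname{Re}s_*\ge0$. Then $e^{-s_*}\ne z_0$, which forces $s_*=s_0$, a contradiction. In the real case, multiply the resulting polynomial by the one with conjugate coefficients.

**(ii)-(iii)** Let $Q_N(s):=\sum_{j=0}^N\frac{(N+j)!}{j!\,(N-j)!}s^{N-j}$. The classical Padé identity is

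$$Q_N(-s)-e^{-s}Q_N(s)=\frac{(-1)^N}{N!}s^{2N+1}\int_0^1t^N(1-t)^Ne^{-st}dt.\tag{C.1}$$

The integral is a multiple of the Kummer function $\Phi(N+1,2N+2,-s)$, whose zeros are purely imaginary [5, Proposition 2.10]. By [16], for odd $N$ the polynomial $Q_N(-s)$ has a real zero $x_N$, and

$$x_N/N\to\gamma=1.3254\ldots\tag{C.2}$$

Write $a=\alpha+i\omega$. For $\operatorname{Re}w>0$, define

$$\phi_w(s,z):=Q_N(-s+i\omega-w)-ze^{i\omega-w}Q_N(s-i\omega+w).$$

By (C.1), all zeros of $\phi_w(s,e^{-s})$ have real part $-\operatorname{Re}w$. The leading coefficient $(-1)^N-ze^{i\omega-w}$ has no zeros in $|z|\le1$ and can be divided out. It remains to achieve $\phi_w(a,z_0)=0$, that is,

$$e^wQ_N(-\alpha-w)=z_0e^{i\omega}Q_N(\alpha+w),\tag{C.3}$$

with $w$ real in the real case. If $z_0=0$, take the least odd $N$ with $x_N>\alpha$, and $w:=x_N-\alpha$. This proves (iii).

For (ii), fix $\kappa>\xi/2$ and take $N=\sqrt{\kappa\alpha}+O(1)$. In the real case, choose its parity so that $(-1)^Nz_0>0$. Since $(N+j)!/(N-j)!\le(N(N+1))^j$, dominated convergence gives

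$$\frac{Q_N(\pm(\alpha+w))}{(\pm(\alpha+w))^N}\to e^{\pm\kappa}\qquad(\alpha\to\infty),$$

locally uniformly in $w$. Write $(-1)^Nz_0e^{i\omega}=e^{-\xi+i\vartheta}$ with $|\vartheta|\le\pi$. Then (C.3) becomes

$$e^{w-2\kappa}(1+o(1))=e^{-\xi+i\vartheta}.$$

By Rouché's theorem, for large $\alpha$ and uniformly in $\vartheta$, there is exactly one solution in the disc of centre $2\kappa-\xi+i\vartheta$ and radius $\min(1,\kappa-\xi/2)$. It has positive real part. In the real case $\vartheta=0$, and uniqueness makes the solution real. Letting $\kappa\downarrow\xi/2$ proves (ii). □

**Lemma C.1**. If (2) is weakly stabilizing, then the leading coefficient $\ell(z)$ of $\chi$ has no zeros in $|z|<1$.

**Proof**. Let $N:=\deg\chi$. The functions $(2\pi im/h)^{-N}\chi((s+2\pi im)/h,e^{-s})$ have no zeros in $\operatorname{Re}s>0$ and converge locally uniformly to $\ell(e^{-s})$ as the integer $m\to\infty$. By Hurwitz's theorem, $\ell(z)\ne0$ for $0<|z|<1$.

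Pontryagin's theorem [17] states that, if a nonzero polynomial $H(s,t)$ lacks the monomial $s^{\deg_sH}t^{\deg_tH}$, then $H(s,e^s)$ has zeros with arbitrarily large real part. Apply it to $H(s,t):=t^{\deg_z\chi}\chi(s/h,1/t)$. As $\chi(\cdot,0)\not\equiv0$, the coefficient of that monomial is $h^{-N}\ell(0)$. Hence $\ell(0)\ne0$. □

**Proof of Theorem 3**. For a pole with $\Delta_1(\lambda)\neq0$, put $z_\lambda:=-\Delta_0(\lambda)/\Delta_1(\lambda)$.

*Lower bounds.* Take a weakly stabilizing law of order $k$, so that $N:=\deg\chi\le k+n$. Let $\lambda$ be an unstable pole with $|z_\lambda|=\rho_\lambda<1$. By (3), $\chi(\lambda,z_\lambda)=0$. By Lemma C.1, $N\ge1$ and

$$h^N\chi(s/h,z)/\ell(z)\tag{C.4}$$

satisfies the hypotheses of Theorem 1 with $(a,z_0)=(h\lambda,z_\lambda)$. Therefore

$$h\operatorname{Re}\lambda\le\begin{cases}\pi(k+n)+C\log^2(k+n+1),&\rho_\lambda=0,\\ C(k+n)+C\min(1,\xi_\lambda)^{-C}(k+n)^2/\xi_\lambda,&0<\rho_\lambda<1.\end{cases}$$

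These inequalities give the lower bounds in (iii) and (ii), respectively.

*Upper bounds.* Let $h\in\mathbf H$. For each pole $\lambda$, choose a monic element $\chi_\lambda$ of the ideal $(s-\lambda,\Delta)$ of $\mathbf C[s,z]$ as follows:

1. If $\operatorname{Re}\lambda<0$, take $\chi_\lambda=s-\lambda$.
2. If $\operatorname{Re}\lambda\ge0$ and $\Delta_1(\lambda)=0$, then $\Delta_0(\lambda)\ne0$ and the ideal is the whole ring. Take $\chi_\lambda=1$.
3. Otherwise the ideal is $(s-\lambda,z-z_\lambda)$, and $z_\lambda\ne e^{-h\lambda}$. Take $\chi_\lambda=h^{-\nu}\phi(hs,z)$, where $\phi$ attains $\nu=\nu(h\lambda,z_\lambda)$.

By Theorem 2, this is possible for every $h\in\mathbf H$ if $\rho\ge1$, and for all large $h\in\mathbf H$ in the other cases. Use conjugate factors at conjugate poles. Let $\chi$ be the product of the $\chi_\lambda$, multiplied by a power of $s+1$ so that its degree is

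$$N=\max\Big(3n,\ \sum_\lambda\deg\chi_\lambda\Big).$$

Then $\chi$ is real and monic, and $\chi(s,e^{-hs})\ne0$ for $\operatorname{Re}s\ge0$. The product of the ideals $(s-\lambda,\Delta)$ lies in $(M,\Delta)$, so (3) has a polynomial solution. Taking real parts of the coefficients makes it real.

Dividing $S$ by $M$ and absorbing the quotient in $R$ gives $\deg S<\deg M\le n$. Then $\deg(\Delta S)\le2n-2<N$. Hence $R$ has a nonzero constant leading coefficient and degree $N-\deg M\ge2n$. The law is therefore stabilizing and has order at most $N$. Its relative degree exceeds $n$, and hence the index of (1).

If $\rho\ge1$, every factor has degree at most $2$, so $N=3n$. This proves (i). Summing the estimates of Theorem 2 over the poles gives the upper bounds in (ii) and (iii). □

**Proof of Corollary 1**. If $\deg\chi=0$, Lemma C.1 suffices. Otherwise, apply Theorem 1 to (C.4). Every zero of $\chi$ with $|z|\le1-\varepsilon$ then satisfies $h\operatorname{Re}s\le K_\varepsilon N^2$, where $K_\varepsilon$ depends only on $\varepsilon$. Since $N^2=o(h)$, it follows that $\operatorname{Re}s<\varepsilon$ for large $h$. □
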